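\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ds}{d_\star}
\newcommand{\hB}{\hat{B}}
\newcommand{\wbox}{\hfill$\square$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Minimax Simple Regret for High-dimensional Bayesian Optimization with an Unknown Effective Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\bf Abstract:}
High-dimensional Bayesian optimization often assumes that the objective depends on only $d$ unknown linear combinations of its $D$ inputs. Guarantees for methods that learn this subspace usually require a nondegenerate link function. We determine the minimax simple regret without that requirement. On the Euclidean ball, with $N$ exact evaluations and a link of bounded norm in a Mat\'ern space of smoothness $\nu\ne1$, it has order $N^{-\nu/\ds}$, where $\ds=\max\{d,(D+d-2)/2\}$. There are no logarithmic factors, and the constants do not depend on $D$. The rate is attained by an algorithm that tests and enlarges a subspace and then runs expected improvement in it. The algorithm does not know $d$, and for $\nu>1$ it also attains the known-subspace rate $N^{-\nu/d}$ on each fixed objective. For general convex domains we characterize the deterministic minimax regret by a covering quantity, and show that no domain has a worse exponent than the ball.

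\vspace{9pt}
\noindent {\it Key words and phrases:}
Convex bodies, expected improvement, minimax rate, multi-index function, simple regret.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to past evaluations and maximizing an acquisition function. Its guarantees deteriorate quickly with the input dimension $D$. A common remedy is to assume that $f(x)=g(B^Tx)$, where $B$ is an unknown $D\times d$ matrix and $d<D$.

\citet{HLC24} estimate $B$ from $N_0$ uniform points of a ball by minimum average variance estimation (MAVE), and then take about $N_1$ steps of expected improvement (EI) in the estimated subspace. Their Theorem 1 concerns the supremum of the simple regret $r_N$ over a ball of link functions in a reproducing kernel Hilbert space (RKHS). It bounds this supremum by a multiple of $\Delta_{N_0}+N_1^{-1/d}$, where $\Delta_{N_0}$ is the error of the estimated subspace. Their Corollary 1 then gives
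\begin{equation}\label{old}
r_N=O_P\big(N_0^{-3/(D+4)}\log N_0+N_1^{-1/d}\big).
\end{equation}
They assume that $d$ is known, that $\Delta_{N_0}<1$, and that $g$ is $C^2$ with a nonsingular Hessian at the origin. The rate inserted for $\Delta_{N_0}$ is an asymptotic statement about a fixed objective, so the order of the supremum is left open.

In this paper we find that order. It is governed by the dimension
\begin{equation}\label{dstar}
\ds=\max\Big\{d,\ \frac{D+d-2}{2}\Big\}.
\end{equation}
For links of smoothness $\alpha>1$ we replace the subspace term by $CN^{-\alpha/\ds}$, uniformly over the class and without any of the three assumptions above. For Mat\'ern kernels we prove a matching lower bound for all algorithms. We also show that an algorithm which starts from uniform points of the ball and then commits to a $d$-dimensional subspace has a strictly worse exponent. For each fixed objective our subspace term is eventually smaller than every power of $N$. Under the Hessian condition this happens once $N$ exceeds a multiple of $D$.

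The subspace cannot be estimated uniformly well, because a direction may influence $f$ only on a tiny set. We therefore test whether the directions found so far are sufficient. A failed test reveals a new direction. A passed test bounds the effect of all the missing directions, with the full benefit of the smoothness of $g$.

\citet{HLC24} also propose an algorithm for other convex domains, without a regret bound. We treat every convex body. The main tool is a small set of points all of whose $d$-dimensional projections fill the corresponding projection of the body.

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 gives the algorithm, and Section 5 the upper and lower bounds on the ball. Section 6 deals with convex domains. The supporting lemmas are proved in the appendices.

\section{Preliminary background}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The closed ball in $\R^j$ with centre $z$ and radius $t$ is $\Ball^j(z,t)$, and $\Ball^j=\Ball^j(0,1)$. The coordinate vectors are $e_1,e_2,\dots$.

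The domain $\X$ is compact and convex, with
\begin{equation}\label{domain}
\tau\Ball^D\subset\X\subset\Ball^D\qquad\text{for some }0<\tau\le1 .
\end{equation}
The theorems of Section 5 concern $\X=\Ball^D$ and $\tau=1$. The radius $1+\bar\epsilon$ used by \citet{HLC24} reduces to this case by rescaling. An algorithm chooses $x_1,\dots,x_N\in\X$ sequentially and observes each $f(x_n)$ exactly. If $x^*$ maximizes $f$, its simple regret is
\[
r_N=f(x^*)-\max_{1\le n\le N}f(x_n).
\]

\subsection{The linear dimension reduction framework}

The objective is $f(x)=g(B^Tx)$ with $B^TB=I_d$. The column space of $B$ is the effective dimension reduction (EDR) space, and $Q=I_D-BB^T$ projects onto its complement. On the ball, we call $d$ \emph{minimal} if $f\ne f\circ P$ for every orthogonal projector $P$ of rank less than $d$.

\subsection{The Gaussian process model and expected improvement}

We use a fixed GP prior with mean zero and kernel $k(z,z')=K(\|z-z'\|)$. Since $d$ is unknown, we take $k$ positive definite in every dimension, as the Mat\'ern and squared exponential kernels are. To maximize a function $\hat g$ on $\Ball^j$, EI starts at $z_1=0$. It then chooses $z_{n+1}$ to maximize the posterior expectation of $(\hat g(z)-\max_{i\le n}\hat g(z_i))^+$.

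\section{Literature review on high-dimensional BO algorithms}

One group of methods searches a random subspace. \citet{W16} obtain regret $O(N^{-1/d})$ provided that the subspace contains a maximizer within the domain. On the ball this can fail almost surely, as it does for a nonzero linear objective.

A second group learns the subspace. MAVE \citep{X02} uses random samples, and \citet{Y23} obtain the rate $n^{-1/2}$ for a class of known sampling distributions. \citet{C12}, \citet{FSV12} and \citet{TC14} use finite differences, and \citet{DKC13} apply these to GP bandits. The multi-index bounds in these papers depend on a nondegeneracy quantity, such as the smallest nonzero eigenvalue of an averaged outer product of gradients. \citet{CLMO24} collect gradients for global optimization when $d$ is unknown. Recent work also covers adaptive partitions \citep{ST26} and contextual bandits with monotone links \citep{D26}.

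For a known subspace, \citet{Bull11} proved that the Mat\'ern minimax rate is $N^{-\nu/d}$, and \citet{VP26} proved that EI attains it. We use their theorem in our second stage. Combined with finite differences, it already yields the rate $N^{-\nu/d}$ for nondegenerate links. Our contribution is the optimal uniform bound, attained by an algorithm that also keeps this faster rate.

The closest work without nondegeneracy is that of \citet{MUV15} on recovering ridge functions ($d=1$) of smoothness $\alpha$ on the ball. For fixed $D$ their upper bound has order $N^{-\alpha/D}$, as for unstructured functions, and their lower bound has order $N^{-2\alpha/(D-1)}$. \citet{DM21} prove a curse of dimensionality on the cube. Our lower bound combines the spherical caps of \citet{MUV15} with the bump functions of \citet{Bull11}.

\section{Methodology}

The algorithm maintains a matrix $\hB$ with orthonormal columns, initially empty, and the projector $P=\hB\hB^T$. Its tolerances are
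\[
\epsilon=\exp(-\log^2N),\qquad T=\lceil\log^3N\rceil,\qquad \delta=2^{-T}.
\]
These choices require no knowledge of $d$ or of the smoothness. They do rely on exact evaluations, and we make no claim for noisy ones.

\subsection{Finding a new direction}

A \emph{witness} is a pair $s,s'\in\X$ with $P(s-s')=0$ and $|f(s)-f(s')|>\epsilon$. Somewhere between $s$ and $s'$ the gradient has a component outside the range of $P$. Algorithm \ref{newdir} locates it with $T+D+1$ further evaluations. Searching for a large slope before differencing goes back to \citet{C12}. Alternating tests with binary searches is familiar from junta testing \citep{Blais09}.

\begin{algorithm}[ht]
\caption{Extending $\hB$ from a witness $(s,s')$}\label{newdir}
\begin{algorithmic}[1]
\State Bisect the segment $[s,s']$ a total of $T$ times, each time keeping a half on which the absolute increment of $f$ is largest.
\State Let $u$ be an endpoint of the last segment, and put $u'=(1-\delta)u$.
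\State Compute $G_i=\{f(u'+\tau\delta e_i)-f(u')\}/(\tau\delta)$ for $1\le i\le D$.
\State Append $(I-P)G/\|(I-P)G\|$ to $\hB$. If the denominator is zero, append any unit vector in the kernel of $P$.
\end{algorithmic}
\end{algorithm}

All these queries lie in $\X$, by \eqref{domain} and convexity.

\subsection{Subspace-testing BO}

Algorithm \ref{stbo} looks for witnesses of the form $(s,Ps)$. Half of its test points lie on the sphere, since the boundary of $\Ball^d$ is the hardest region for $B^Ts$ to reach. The other half lie near the origin and serve only to exploit a nonsingular Hessian, if there is one. The algorithm halts whenever its budget is spent.

\begin{algorithm}[ht]
\caption{Subspace-testing BO (ST-BO) on $\X=\Ball^D$}\label{stbo}
\begin{algorithmic}[1]
\Require $N$, $k$.
\For{$j=0,1,2,\dots$}
\State Draw $n_j=\lfloor N/(32(j+1)^2)\rfloor$ new independent uniform points $\theta_i$ of the unit sphere. Let $S_j$ consist of all the $\theta_i$ and $\theta_i/N$.
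\State Evaluate $f(s)$ and $f(Ps)$ for every $s\in S_j$.
\State If some $(s,Ps)$ is a witness, apply Algorithm \ref{newdir} to one such pair. Otherwise leave the loop.
\EndFor
\State Spend the remaining budget on a new run of EI for $\hat g(z)=f(\hB z)$, $z\in\Ball^j$. If $j=0$, evaluate $f(0)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

Section \ref{sec:rkhs} collects facts about the function classes. Section \ref{sec:bounds} states the bounds and Section \ref{sec:proofs} proves them.

\subsection{Reproducing kernel Hilbert space}\label{sec:rkhs}

If $K(\|\cdot\|)$ is continuous and integrable on $\R^d$, with Fourier transform $\mathcal FK$, then
\begin{equation}\label{norm}
\|g\|^2_{\Hk(\R^d)}=\int\frac{|\mathcal Fg(\xi)|^2}{\mathcal FK(\xi)}\,d\xi .
\end{equation}
The RKHS on a subset consists of restrictions, each with the norm of its smallest extension \citep[Chapter 10]{Wend05}. For the Mat\'ern kernel of smoothness $\nu$, $\mathcal FK(\xi)$ is radially decreasing and comparable to $(1+\|\xi\|^2)^{-\nu-d/2}$.

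Let $\Loss_n(R)$ be the supremum of the simple regret of EI after $n$ evaluations, over $1\le j\le d$ and all functions on $\Ball^j$ of RKHS norm at most $R$. \citet{VP26} prove that EI with a fixed Mat\'ern prior and a fixed initial design has regret $O(n^{-\nu/j})$ on a compact subset of $\R^j$, uniformly on RKHS balls. Hence, for Mat\'ern kernels,
\begin{equation}\label{EI}
\Loss_n(R)\le C(k,d,R)\,n^{-\nu/d}.
\end{equation}

\subsection{Simple regret bounds}\label{sec:bounds}

Our assumptions are the following.

\medskip
\noindent (A1) $f(x)=g(B^Tx)$, where $B^TB=I_d$ and $1\le d<D$.

\noindent (A2) $K(\|\cdot\|)$ is continuous and integrable on $\R^d$, $\mathcal FK$ is radially non-increasing, and $\|g\|_{\Hk(\Ball^d)}\le R$.

\noindent (A3) For some $\alpha>1$ and $L\ge1$, $g$ has a $C^1$ extension to $\R^d$ with
\[
\|\nabla g\|\le L,\qquad\|\nabla g(z)-\nabla g(z')\|\le L\|z-z'\|^\beta,\qquad\beta=\tfrac12\min(\alpha-1,1).
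\]
On each ball of radius $t>0$, this extension is uniformly within $Lt^\alpha$ of a polynomial of degree at most $m=\lfloor\alpha\rfloor$.

\medskip
In the proofs we use the extension in (A3) to define $f$ on all of $\R^D$. The letters $c,C,C_0,C_1,C_2$ denote positive constants that depend only on $d,k,R,\alpha,L$ and $\tau$. \emph{They never depend on $D$, $N$ or $B$.} A subscript $f$ or $g$ marks a further dependence on that function.

A function with bounded $C^2$ norm on $\Ball^d$ extends to one on $\R^d$. So the assumptions of \citet{HLC24} give (A3) with $\alpha=2$. For Mat\'ern kernels with $\nu>1$, (A3) is automatic.

\begin{lem}\label{matern}
Let $k$ be Mat\'ern with smoothness $\nu$, and let $\|g\|_{\Hk(\Ball^d)}\le R$.
\begin{enumerate}
\item[(i)] If $\nu>1$, then (A3) holds with $\alpha=\nu$ and $L=L(k,d,R)$. If $\nu<1$, then $|g(z)-g(z')|\le C\|z-z'\|^\nu$.
\item[(ii)] For $\varphi\in C_c^\infty(\R^d)$, the RKHS norm of $h^\nu\varphi((\cdot-z_0)/h)$ is bounded uniformly in $z_0$ and $0<h\le1$.
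\end{enumerate}
\end{lem}

\begin{thm}\label{upper}
Let $\X=\Ball^D$, assume (A1)--(A3), and put $\Loss=\Loss_{\lceil N/2\rceil}(2^{d/2}R)$. Then ST-BO has the following properties.
\begin{enumerate}
\item[(a)] For every $N\ge1$,
\[
\E r_N\le CN^{-\alpha/\ds}+\Loss .
\]
\item[(b)] If $d$ is minimal and $N\ge C_f$, then with probability at least $1-e^{-c_fN}$,
\begin{equation}\label{oracle}
\hB\text{ has exactly $d$ columns}\qquad\text{and}\qquad r_N\le Le^{-\log^2N}+\Loss .
\end{equation}
\item[(c)] If $g$ is $C^2$ near the origin with a nonsingular Hessian there, and $N\ge C_gD$, then \eqref{oracle} holds with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{thm}

Already for $\alpha=2$, the exponent $2/\ds$ in (a) exceeds the overall exponent $\min\{3/(D+4),1/d\}$ of \eqref{old} for every $D>d$. Indeed, it exceeds $1/d$ when $D\le3d+1$, and it exceeds $3/(D+4)$ otherwise. The next theorem shows that the dependence on $D$ in (a) is unavoidable, even under the Hessian condition.

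\begin{thm}\label{lower}
Let $\X=\Ball^D$, let $k$ be Mat\'ern with smoothness $\nu>0$, and let $R>0$. Consider any algorithm, possibly randomized and informed of $d$, and any $N\ge1$. There is an objective satisfying (A1) and (A2), whose link is $C^\infty$ with a nonsingular Hessian at the origin, such that
\[
\Pr\big(r_N\ge cN^{-\nu/\ds}\big)\ge\tfrac12 .
\]
Suppose that the algorithm first samples uniformly from $\X$ and afterwards stays in one $d$-dimensional linear subspace, as sequential MAVE-BO does. Then the same holds with $cN^{-2\nu/(D+d)}$ in place of $cN^{-\nu/\ds}$.
\end{thm}

\begin{cor}\label{minimax}
Let $\X=\Ball^D$, let $k$ be Mat\'ern with smoothness $\nu\ne1$, and let $R>0$. For all $N\ge1$ and $D>d$,
\[
cN^{-\nu/\ds}\le\inf_{\rm algorithms}\ \sup_{f:\,{\rm (A1),(A2)}}\E r_N\le CN^{-\nu/\ds},
\]
and ST-BO attains the upper bound. If $\nu>1$, ST-BO also has $\E r_N=O(N^{-\nu/d})$ for each fixed $f$ in this class with $d$ minimal.
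\end{cor}

\subsection{Proof of the main theorems}\label{sec:proofs}

The proof of Theorem \ref{upper} rests on Lemmas \ref{direction}--\ref{rkhs}, whose proofs are in Appendix \ref{appA}. Lemmas \ref{direction}--\ref{certificate} hold on every domain satisfying \eqref{domain}.

\begin{lem}\label{direction}
Assume (A1), (A3) and $N\ge\max(C,D)$. Start from an empty $\hB$ and apply Algorithm \ref{newdir} repeatedly, each time to a witness for the current $P$. Then at most $d$ calls can be made, and $\|Q\hB\|_F\le\epsilon$ throughout.
\end{lem}

For a constant $\kappa$ and $\lambda>0$, call a finite set $Z\subset\R^j$ \emph{$(z,\lambda)$-dense} if every point of $\Ball^j(z,\tau\lambda/4)$ is within $\lambda/\kappa$ of $Z$. The next lemma fixes $\kappa$. It is a standard norming-set estimate; see \citet[Chapter 3]{Wend05}.

\begin{lem}\label{norming}
There is $\kappa=\kappa(d,m,\tau)\ge4/\tau$ with the following property. Let $j\le d$, let $Z\subset\R^j$ be $(z,\lambda)$-dense, and let $\psi$ be within $b$ of a polynomial of degree at most $m$ on $\Ball^j(z,2\lambda)$. Then
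\[
\sup_{\Ball^j(z,2\lambda)}|\psi|\le C\Big(b+\max_{Z\cap\Ball^j(z,\tau\lambda/2)}|\psi|\Big).
\]
\end{lem}

For $a\in\X$ write $P_ax=a+P(x-a)$. On the ball we shall only need $P_0=P$.

\begin{lem}\label{certificate}
Assume (A1), (A3) and $\|Q\hB\|_F\le\epsilon$. Let $a,x\in\X$, $0<\lambda\le1$ and $z=(1-\lambda)B^Tx$. Let $S\subset\X$ be finite, with $B^TS$ $(z,\lambda)$-dense. Suppose that $|f(s)-f(P_as)|\le\epsilon$ for all $s\in S$ with $\|B^Ts-z\|\le\tau\lambda/2$. Then, for a constant $C_1\ge L$,
\[
|f(x)-f(P_ax)|\le C_1(\lambda^\alpha+\epsilon).
\]
\end{lem}

\begin{lem}\label{sphere}
If $\theta$ is uniform on the unit sphere of $\R^D$, $z\in\Ball^d$ and $0<h\le1$, then $\Pr(\|B^T\theta-z\|\le h)\ge(ch)^{\ds}$.
\end{lem}

\begin{lem}\label{rkhs}
Assume (A1) and (A2). If $\hB$ has $1\le j\le d$ columns and $\|Q\hB\|_F\le1/2$, then $\|\hat g\|_{\Hk(\Ball^j)}\le2^{d/2}R$.
\end{lem}

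\medskip
{\sc Proof of Theorem \ref{upper}.}
Let $C_0$ be large. We have $\ds\ge D/4$, so $N^{1/\ds}$ is bounded when $N<C_0D$. In that case (a) follows from $r_N\le2L$. From now on let $N\ge C_0D$.

Draw the sets $S_j$ in advance, and consider the loop without its budget limit. By Lemma \ref{direction} it ends in a round $j\le d$, with $\|Q\hB\|_F\le\epsilon$. It uses at most
\[
\sum_{i\ge0}4n_i+d(T+D+1)\le\frac{\pi^2N}{48}+\frac N4\le\frac N2
\]
evaluations, so the limit is not reached. Since $f(Px^*)=\hat g(\hB^Tx^*)\le\max\hat g$, Lemma \ref{rkhs} gives
\begin{equation}\label{split}
r_N\le|f(x^*)-f(Px^*)|+\Loss .
\end{equation}
This also holds for $j=0$, because $f(0)$ is evaluated.

(a) Fix $0<\lambda\le1$ and let $z=(1-\lambda)B^Tx^*$. The ball $\Ball^d(z,\lambda/4)$ lies in $\Ball^d$. Cover it by at most $C$ balls of radius $\lambda/(2\kappa)$ centred in it. If each of them meets $B^TS_i$, then $B^TS_i$ is $(z,\lambda)$-dense. By Lemma \ref{sphere}, this holds for all $i\le d$ outside an event of probability at most $C\exp\{-n_d(c\lambda)^{\ds}\}$. The last round finds no witness, so Lemma \ref{certificate} yields
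\[
\Pr\big\{|f(x^*)-f(Px^*)|>C_1(\lambda^\alpha+\epsilon)\big\}\le C\exp\{-n_d(c\lambda)^{\ds}\}.
\]
For $\lambda>1$ the left side is zero, since $C_1\ge L$. Take $\lambda=C_2uN^{-1/\ds}$ with $u\ge1$. As $n_d\ge cN$ and $\ds\ge1$, the right side is at most $Ce^{-u}$ for large $C_2$. Integrating over $u$ and using $\epsilon\le N^{-\alpha}$ gives $\E|f(x^*)-f(Px^*)|\le CN^{-\alpha/\ds}$. Now apply \eqref{split}.

(b) If $\hB$ has $d$ columns, then
\[
\|(I-P)B\|_F^2=d-\|\hB^TB\|_F^2=\|Q\hB\|_F^2\le\epsilon^2 .
\]
Hence $|f(x^*)-f(Px^*)|\le L\epsilon$, and \eqref{oracle} follows from \eqref{split}. For (b) and (c) it therefore suffices to bound the probability of stopping with $j<d$.

Let $\gamma$ be the minimum of $\sup_\X|f-f\circ P'|$ over orthogonal projectors $P'$ of rank less than $d$. It is positive by compactness and minimality. Fix $0<\lambda\le1$ with $C_1\lambda^\alpha<\gamma/2$, and cover $\Ball^d$ by finitely many balls of radius $\lambda/(2\kappa)$ centred in it. For $N\ge C_f$, Lemma \ref{sphere} shows that each of them meets every $B^TS_i$, $i\le d$, with probability at least $1-e^{-c_fN}$. On this event Lemma \ref{certificate} applies to all $x\in\X$. It gives $\sup_\X|f-f\circ P|<\gamma$ once $C_1\epsilon<\gamma/2$. So $P$ has rank $d$.

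(c) Let $H=\nabla^2g(0)$, with smallest singular value $\sigma>0$. Condition on the history before a round $j<d$, and consider one test point $s=\theta/N$. Put $A=BHB^T-PBHB^TP$. The second term has rank less than $d$, so $\|A\|_F\ge\sigma$. By Taylor's theorem, for a vector $v$ not depending on $s$,
\[
f(s)-f(Ps)=q(s)+e(s),\qquad q(s)=v^Ts+\tfrac12s^TAs .
\]
Here $|e(s)|\le\omega_N(\|B^Ts\|^2+\|B^TPs\|^2)$, where $\omega_N=\sup_{\|z\|\le1/N}\|\nabla^2g(z)-H\|$. Thus $\E|e(s)|\le2d\omega_N/(DN^2)$.

Let $Y=\theta^TA\theta$. The fourth moments of the sphere give
\[
\E Y^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{D(D+2)}\ge\frac{\sigma^2}{D^2}.
\]
The $L^4$ norm of a quadratic polynomial in Gaussian variables is at most three times its $L^2$ norm \citep[Theorem 5.10]{Janson97}. The length and direction of a standard Gaussian vector are independent, so this and Jensen's inequality give $\E Y^4\le81(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|\ge\sigma/(2D)$ with probability at least $1/144$. Since $q(s)+q(-s)=Y/N^2$ and $s$ is symmetric, $|q(s)|\ge\sigma/(4DN^2)$ with probability at least $1/288$.

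By Markov's inequality, $|e(s)|>\sigma/(8DN^2)$ has probability at most $16d\omega_N/\sigma$. For $N\ge C_gD$ this is below $1/600$, and also $\epsilon<\sigma/(8DN^2)$. So $(s,Ps)$ is a witness with probability at least $1/600$. The probability of stopping with $j<d$ is at most $de^{-n_d/600}\le e^{-cN}$.
\wbox

\bigskip
{\sc Proof of Theorem \ref{lower}.}
Take a smooth $\varphi:\R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ near the origin. For $0<h,t\le1/4$ and $1/2\le\|z_0\|\le1$, let
\[
g(z)=c_0h^\nu\varphi\Big(\frac{z-z_0}h\Big)-c_0t^\nu\Big\|\frac zt\Big\|^2\varphi\Big(\frac zt\Big).
\]
By Lemma \ref{matern}(ii), (A2) holds for a small constant $c_0$. The maximum of $g$ is $c_0h^\nu$, and its Hessian at the origin is $-2c_0t^{\nu-2}I_d$. When $\nu\ge2$ its $C^2$ norm is at most $Cc_0$, so any prescribed $C^2$ bound can be met as well.

Let $x_1,\dots,x_N$ be the queries made on the zero function, and draw $(B,z_0)$ independently of them. Call $x$ a \emph{hit} if $\|B^Tx-z_0\|<h$. Below we choose $h$ and the law of $(B,z_0)$ so that a hit occurs among the queries with probability at most $1/4$. We then take $t$ so small that, with probability at least $3/4$, no query has $0<\|B^Tx_n\|<t$. So with probability at least $1/2$, $f$ vanishes at every $x_n$. On that event the run on $f$ with the same random choices is identical, and $r_N=c_0h^\nu$. By averaging, the same probability bound holds for some fixed $(B,z_0)$.

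If $D=d+1$, fix $B$ and take $z_0$ uniform on $\{1/2\le\|z\|\le1\}$. Each query is a hit with probability at most $2h^d$, so $h=N^{-1/d}/8$ suffices.

For the remaining claims take $z_0=e_1$ and $B$ uniformly distributed. For fixed $x\in\X$, $B^Tx$ has the law of $\|x\|(\theta_1,\dots,\theta_d)$, where $\theta$ is uniform on the sphere. A hit forces $\|x\|\ge1-h$ and
\[
\theta_1\ge1-h,\qquad\|(\theta_2,\dots,\theta_d)\|\le2h,\qquad\|(\theta_{d+1},\dots,\theta_D)\|\le\sqrt{2h}.
\]
The segments joining the origin to such $\theta$ lie in an ellipsoid with one semi-axis $\sqrt3$, with $d-1$ semi-axes $2\sqrt3h$, and with $D-d$ semi-axes $\sqrt{6h}$. Comparing its volume with that of $\Ball^D$ gives
\begin{equation}\label{hit}
\Pr(x\text{ is a hit})\le3^{D/2}(2h)^{(D+d-2)/2}\le(18h)^{(D+d-2)/2}.
\end{equation}
If $D\ge d+2$, the exponent is $\ds$, and $h=(4N)^{-1/\ds}/18$ suffices.

Finally, a uniform point of $\X$ has norm at least $1-h$ with probability at most $Dh$. By \eqref{hit} it is a hit with probability at most $(72h)^{(D+d)/2}$. The subspace chosen on the zero function contains a hit in $\X$ only if the projection of $Be_1$ onto it has length at least $1-h$. The squared length has the ${\rm Beta}(d/2,(D-d)/2)$ law, which decreases stochastically in $D$. This event therefore has probability at most $1/8$ for $h\le c$. So $h=cN^{-2/(D+d)}$ suffices for the last claim.
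\wbox

\bigskip
{\sc Proof of Corollary \ref{minimax}.}
The lower bound follows from Theorem \ref{lower}. For $\nu>1$, combine Theorem \ref{upper}(a) and (b) with Lemma \ref{matern} and \eqref{EI}. For $\nu<1$, every point of $S_0$ is evaluated, so $r_N\le C\dist(B^Tx^*,B^TS_0)^\nu$ when $N\ge32$. By Lemma \ref{sphere}, this distance exceeds $h\le1$ with probability at most $\exp\{-n_0(ch)^{\ds}\}$. Since $r_N\le C$ always, the integration in the proof of Theorem \ref{upper}(a) gives the bound.
\wbox

\section{Extension}\label{sec:ext}

Now let $\X$ be any convex body satisfying \eqref{domain}. Two difficulties arise. The point $Ps$ may leave $\X$, and there is no evident substitute for the uniform law on the sphere. For a finite nonempty $S\subset\X$, define the \emph{projected fill distance} and its optimal value by
\[
\rho(S)=\sup_{B^TB=I_d}\ \sup_{x\in\X}\ \min_{s\in S}\|B^T(x-s)\|,\qquad\rho_N=\inf_{|S|\le N}\rho(S).
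\]

\begin{lem}\label{design}
For every $\X$ satisfying \eqref{domain} and every $N\ge1$, we have $\rho_N\le CN^{-1/\ds}$ if $D\ne d+2$, and $\rho_N\le C\{\log(eN)/N\}^{1/d}$ if $D=d+2$.
\end{lem}

For $d=1$ and $D\ge3$, $\ds=(D-1)/2$ is the exponent in the polytope approximation theorems of \citet{Dudley74} and \citet{BI75}. The proof in Appendix \ref{appB} borrows their use of the nearest-point map and adds a fixed-point argument to handle general $d$.

Let $\mathcal R_N$ be the infimum, over deterministic algorithms that know $d$, of the supremum of $r_N$ under (A1) and (A2).

\begin{thm}\label{convex}
Let $k$ be Mat\'ern with smoothness $\nu>1$, let $R>0$, and let $\X$ satisfy \eqref{domain}.
\begin{enumerate}
\item[(a)] For every $N\ge1$, $\mathcal R_N\ge c\rho_N^\nu$ and $\mathcal R_{\lceil CN\rceil}\le C\rho_N^\nu$.
\item[(b)] If $D\ne d+2$, then $\mathcal R_N\le CN^{-\nu/\ds}$. If $D=d+2$, this holds with an extra factor $\log^{\nu/d}(eN)$.
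\item[(c)] If $\X$ is a polytope, such as a box, then $\mathcal R_N$ has exact order $N^{-\nu/d}$, with constants that also depend on $\X$.
\end{enumerate}
\end{thm}

By (b) and Theorem \ref{lower}, the ball has the worst exponent among convex bodies. The algorithm behind Theorem \ref{convex} ends with local polynomial fits in place of EI. We do not know whether deterministic algorithms need the logarithm when $D=d+2$.

\medskip
{\sc Proof.}
(a) Let $S$ be the set queried on the zero function. For some $B$ and $x\in\X$, the point $B^Tx$ is at distance at least $\rho_N/2$ from $B^TS$. Note that $\rho_N\le\rho(\{0\})\le1$. By Lemma \ref{matern}(ii), a bump of radius $\rho_N/2$ and height $c\rho_N^\nu$ centred at $B^Tx$ satisfies (A2). The algorithm never sees it, which proves the lower bound.

For the upper bound, volume comparison in $\tau\Ball^d\subset B^T\X$ gives $\rho_N\ge\tau N^{-1/d}$. Choose $S$ with $|S|\le N$ and $\rho(S)\le2\rho_N$, and put $\lambda=\kappa\rho(S)$. Since $r_N\le2L$, we may assume that $\lambda\le1$ and that $N$ exceeds any given constant. Then $\rho(S)\le\tau/4$. This forces $N\ge D$, for otherwise a unit vector orthogonal to $S$ would give $\rho(S)\ge\tau$. Define $\epsilon,T,\delta$ from this $N$.

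Start from an empty $\hB$. Given the current $P$, choose a maximal set $\mathcal A\subset(1-\lambda)\X$ whose images under $P$ are more than $\tau\lambda/4$ apart. Test all the pairs
\begin{equation}\label{pairs}
(s,P_as),\qquad s\in S,\quad a\in\mathcal A,\quad\|P(s-a)\|\le\tau\lambda .
\end{equation}
Here $P_as\in(1-\lambda)\X+\lambda\tau\Ball^D\subset\X$ and $P(s-P_as)=0$. If there is a witness, apply Algorithm \ref{newdir} and repeat. By Lemma \ref{direction} the process ends with $j\le d$ columns and $\|Q\hB\|_F\le\epsilon$. By volume comparison, each $s$ occurs in at most $9^d$ pairs per round. The total cost is therefore at most $CN$.

For $a$ in the final set $\mathcal A$, let $g_a(v)=f(a+\hB(v-\hB^Ta))$, so that $g_a(\hB^Tx)=f(P_ax)$. This is $g$ composed with a $1$-Lipschitz affine map. It is therefore within $L(2\lambda)^\nu$ of a polynomial of degree at most $m$ on $\Ball^j(\hB^Ta,2\lambda)$. Let $p_a$ be a polynomial of degree at most $m$ that minimizes the largest error at the points $\hB^Ts$ observed in \eqref{pairs} for this $a$. That error is at most $L(2\lambda)^\nu$.

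Completing $\hB$ to $d$ columns shows that every point of $\hB^T\X$ is within $\lambda/\kappa$ of $\hB^TS$. As $\hB^T\X\supset\Ball^j(\hB^Ta,\tau\lambda)$, the set $\hB^TS$ is $(\hB^Ta,\lambda)$-dense. Lemma \ref{norming} gives
\begin{equation}\label{fit}
|g_a-p_a|\le C\lambda^\nu\qquad\text{on }\Ball^j(\hB^Ta,2\lambda).
\end{equation}

For $x\in\X$, maximality provides $a=a(x)\in\mathcal A$ with $\|P(a-(1-\lambda)x)\|\le\tau\lambda/4$. Put $\hat f(x)=p_a(\hB^Tx)$ and $z=(1-\lambda)B^Tx$. Since $\Ball^d(z,\tau\lambda)\subset B^T\X$, the set $B^TS$ is $(z,\lambda)$-dense. For every vector $u$ we have $\|Pu\|\le\|B^Tu\|+\epsilon\|u\|$. So $\|B^Ts-z\|\le\tau\lambda/2$ implies
\[
\|P(s-a)\|\le\tau\lambda/2+2\epsilon+\tau\lambda/4\le\tau\lambda,
\]
where the last step uses $\lambda\ge1/N$ and $N$ large. All such pairs were tested, so Lemma \ref{certificate} applies. Also $\|\hB^T(x-a)\|\le2\lambda$, so \eqref{fit} applies. Together they give $\sup_\X|f-\hat f|\le C\lambda^\nu$. One more evaluation, at a point where $\hat f$ is within $\lambda^\nu$ of its supremum, has regret at most $C\rho_N^\nu$.

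(b) Combine (a) with Lemma \ref{design}.

(c) Each nonempty set $\{x\in\X:B^Tx=z\}$ has an extreme point. The smallest face of $\X$ containing that point has dimension at most $d$, since otherwise one could move both ways within the face along a vector in $\ker B^T$. So $h$-nets of the faces of dimension at most $d$ form a set $S$ with $\rho(S)\le h$ and $|S|=O(h^{-d})$. Together with $\rho_N\ge\tau N^{-1/d}$ and (a), this proves the claim.
\wbox

\appendix

\section{Proof of the supporting lemmas in Section \ref{sec:theory}}\label{appA}

{\sc Proof of Lemma \ref{matern}.}
(i) The smallest extension of $g$ satisfies
\[
\int|\mathcal Fg|^2(1+\|\xi\|^2)^{\nu+d/2}d\xi\le CR^2 .
\]
By Cauchy--Schwarz, $\int|\mathcal Fg|(1+\|\xi\|)^b\,d\xi$ is bounded for each $b<\nu$. For $\nu>1$, taking $b=1+\beta$ gives the two gradient bounds. With $m=\lfloor\nu\rfloor$, Cauchy--Schwarz also gives, for every $t>0$,
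\[
\int_{\|\xi\|>1/t}|\mathcal Fg|\,d\xi\le Ct^\nu,\qquad\int_{\|\xi\|\le1/t}\|\xi\|^{m+1}|\mathcal Fg|\,d\xi\le Ct^{\nu-m-1}.
\]
So on a ball of radius $t$, the degree $m$ Taylor polynomial of the low-frequency part is within $Ct^\nu$ of $g$. For $\nu<1$ this polynomial is constant, which gives the H\"older bound.

(ii) By \eqref{norm} and a change of variables, the squared norm is at most $C\int|\mathcal F\varphi(\xi)|^2(h^2+\|\xi\|^2)^{\nu+d/2}d\xi$.
\wbox

\bigskip
{\sc Proof of Lemma \ref{direction}.}
After the bisections the segment has length at most $2\delta$, and the absolute increment of $f$ on it exceeds $\epsilon\delta$. Its direction lies in $\ker P$. By the mean value theorem it contains a point $p$ with $\|(I-P)\nabla f(p)\|>\epsilon/2$. Each $G_i$ equals $\partial_if$ at a point within $4\delta$ of $p$. Hence
\[
\|G-\nabla f(p)\|\le\eta:=\sqrt D\,L(4\delta)^\beta\le\epsilon^{2d+3},
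\]
where the last inequality holds for $N\ge\max(C,D)$. It follows that $\|(I-P)G\|\ge\epsilon/4$ and $\|G\|\le2L$. Since $Q\nabla f=0$, also $\|QG\|\le\eta$.

Let $\zeta_j$ be the value of $\|Q\hB\|_F$ after $j$ calls, so $\zeta_0=0$. In the next call $\|Q(I-P)G\|\le\eta+2L\zeta_j$. Therefore, for large $N$,
\[
\zeta_{j+1}\le\zeta_j+4(\eta+2L\zeta_j)/\epsilon\le\epsilon^{-2}\max(\eta,\zeta_j).
\]
Thus $\zeta_j\le\epsilon^{-2j}\eta\le\epsilon$ for $j\le d+1$. A subspace of dimension $d+1$ contains a unit vector in $\ker B^T$, which would give $\zeta_{d+1}\ge1$. So there is no call number $d+1$.
\wbox

\bigskip
{\sc Proof of Lemma \ref{norming}.}
The case $j=0$ is trivial. Otherwise translate and scale so that $z=0$ and $\lambda=1$. For a polynomial $p$ of degree at most $m$, put $M=\max_{\Ball^j(0,\tau/4)}|p|$. By equivalence of norms, $|p|+\|\nabla p\|\le AM$ on $\Ball^j(0,2)$, with $A=A(d,m,\tau)$. Take $\kappa=\max(2A,4/\tau)$. A point where $M$ is attained is within $1/\kappa$ of some $z'\in Z\cap\Ball^j(0,\tau/2)$, and then $|p(z')|\ge M/2$. Hence $|p|\le2A|p(z')|$ on $\Ball^j(0,2)$. Apply this to the polynomial that approximates $\psi$.
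\wbox

\bigskip
{\sc Proof of Lemma \ref{certificate}.}
Let $M=B^TPB$, so $\|M\|\le1$, and define
\[
\psi(w)=g(w)-g\big(B^Ta+M(w-B^Ta)\big),\qquad w\in\R^d .
\]
By (A3), $\psi$ is within $2L(2\lambda)^\alpha$ of a polynomial of degree at most $m$ on $\Ball^d(z,2\lambda)$. For $u\in\X$,
\[
B^TP_au=B^Ta+M(B^Tu-B^Ta)+B^TPQ(u-a),
\]
and the last term has norm at most $2\epsilon$. Therefore
\begin{equation}\label{psi}
|f(u)-f(P_au)-\psi(B^Tu)|\le2L\epsilon .
\end{equation}
So $|\psi|\le(2L+1)\epsilon$ on $B^TS\cap\Ball^d(z,\tau\lambda/2)$. As $\|B^Tx-z\|\le\lambda$, Lemma \ref{norming} gives $|\psi(B^Tx)|\le C(\lambda^\alpha+\epsilon)$. Apply \eqref{psi} with $u=x$.
\wbox

\bigskip
{\sc Proof of Lemma \ref{sphere}.}
The density of $B^T\theta$ on the open unit ball is
\[
\frac{\Gamma(D/2)}{\pi^{d/2}\Gamma((D-d)/2)}\,(1-\|w\|^2)^{(D-d-2)/2}.
\]
The prefactor increases with $D$, by log-convexity of $\Gamma$, so it is at least $c$. The ball $\Ball^d((1-h/2)z,h/4)$ lies in $\Ball^d(z,h)$, and $h/4\le1-\|w\|^2\le1$ on it. Its probability is at least $c(h/4)^{d+(D-d-2)^+/2}$. The exponent equals $\ds\ge1$.
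\wbox

\bigskip
{\sc Proof of Lemma \ref{rkhs}.}
We adapt the change of variables in Lemma 3 of \citet{HLC24}. Since $\hB^TBB^T\hB=I_j-\hB^TQ\hB$, the singular values of $B^T\hB$ lie in $[1/2,1]$. Append to $B^T\hB$ an orthonormal basis of the complement of its range. This gives a $d\times d$ matrix $M$ with singular values in $[1/2,1]$. For the smallest extension of $g$, \eqref{norm} and (A2) give
\[
\|g\circ M\|^2_{\Hk(\R^d)}=|\det M|^{-1}\int\frac{|\mathcal Fg(\xi)|^2}{\mathcal FK(M^T\xi)}\,d\xi\le2^dR^2 .
\]
The function $\hat g$ is the restriction of $g\circ M$ to $\Ball^j\times\{0\}$, and restriction does not increase the norm.
\wbox

\section{Proof of the supporting lemma in Section \ref{sec:ext}}\label{appB}

Two further lemmas lead to Lemma \ref{design}. The first is a version of a classical argument from dimension theory. It says that a continuous graph of codimension $d$ must meet the $d$-skeleton of a fine grid.

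\begin{lem}\label{grid}
Let $U$ be a closed ball of radius $b$ in $\ker B^T$, and let $y:U\to\R^D$ be continuous with $Qy(w)=w$. Let $\ell=b/\sqrt D$ and $\omega\in\R^D$. Then for some $w\in U$, at least $D-d$ coordinates of $y(w)-\omega$ lie in $\ell\Z$.
\end{lem}

{\sc Proof.}
Suppose not. Consider the distances of the coordinates of $y(w)-\omega$ from $\ell\Z$. The $(D-d)$th smallest of them is continuous and positive on $U$, so it always exceeds some $\sigma\in(0,\ell/2)$.

Let $\chi:\R\to\R$ be the continuous function that equals $(i+\frac12)\ell$ on $[i\ell+\sigma,(i+1)\ell-\sigma]$ for each $i\in\Z$ and is affine on the gaps. Then $|\chi(u)-u|\le\ell/2$. Apply $\chi$ coordinatewise, and put
\[
F(w)=Q\{\omega+\chi(y(w)-\omega)\}.
\]
At most $D-d-1$ coordinates of $\chi(y(w)-\omega)$ lie outside $\ell(\Z+\frac12)$. So $F(U)$ lies in countably many affine subspaces of dimension at most $D-d-1$, and it has measure zero in $\ker B^T$.

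On the other hand, $\|F(w)-w\|\le\ell\sqrt D/2=b/2$. Let $v\in\ker B^T$ be within $b/2$ of the centre of $U$. The map $w\mapsto v+w-F(w)$ sends $U$ into itself, so it has a fixed point by Brouwer's theorem. Thus $v\in F(U)$. Hence $F(U)$ contains a ball, a contradiction.
\wbox

\begin{lem}\label{boundary}
For $0<t\le1$ there is $V_t\subset\X$ with $|V_t|\le C^Dt^{-(D+d-2)/2}$ such that, for every $B$, every boundary point of $B^T\X$ is within $3t$ of $B^TV_t$.
\end{lem}

{\sc Proof.}
\emph{Construction.} Let $\ell=\sqrt{t/D}$ and $M=\lceil t^{-1/2}\rceil$. Let $\Lambda$ be the set of points of $(\ell/M)\Z^D$ with at least $D-d$ coordinates in $\ell\Z$. It is $\ell\Z^D$-periodic, with at most $\binom DdM^d$ points per cell. Any point with at least $D-d$ coordinates in $\ell\Z$ is within $\sqrt d\,\ell/(2M)\le t/2$ of $\Lambda$. Define the shell
\[
\Sigma=\{y:\ 1-t/2\le\dist(y,\X)\le1+t\}.
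\]
Since $0\in\X$, the body $\X+(1-t/2)\Ball^D$ contains the dilate of $\X+(1+t)\Ball^D$ by the factor $(1-t/2)/(1+t)$. The larger body lies in $3\Ball^D$. Hence
\[
\vol(\Sigma)\le\tfrac32Dt\,3^D\vol(\Ball^D)\le\tfrac32Dt\,3^D(2\pi e/D)^{D/2}.
\]
For $\omega$ uniform on $[0,\ell)^D$, the expected size of $(\omega+\Lambda)\cap\Sigma$ is at most
\[
\binom DdM^d\ell^{-D}\vol(\Sigma)\le C^Dt^{-(D+d-2)/2}.
\]
Fix an $\omega$ that meets this bound. Let $\Pi$ be the nearest-point map onto $\X$, which is $1$-Lipschitz, and put $V_t=\Pi((\omega+\Lambda)\cap\Sigma)$. This set does not depend on $B$.

\emph{Covering.} Fix $B$ and a boundary point $z_0=B^Tx_0$ of $B^T\X$, with $x_0\in\X$. Move $z_0$ a distance $t$ along an outer normal to get $z_1$, so that $\dist(z_1,B^T\X)=t$. Let $U$ be the ball in $\ker B^T$ with centre $Qx_0$ and radius $\sqrt t$. For $w\in U$, minimize over $\X$ the convex function
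\[
J_w(x)=\|B^Tx-z_1\|+\tfrac12\|Qx-w\|^2 .
\]
By strict convexity of the second term in $Qx$, any two minimizers have the same $Qx$. They then have the same $\|B^Tx-z_1\|$. If their values of $B^Tx$ differed, their midpoint would do better. So the minimizer $x(w)$ is unique, and by compactness it is continuous in $w$. We have $J_w(x(w))\le J_w(x_0)\le3t/2$, and the first term of $J_w$ is at least $t$ on $\X$. Therefore
\begin{equation}\label{near}
\|B^Tx(w)-z_1\|\le3t/2,\qquad\|Qx(w)-w\|^2\le t .
\end{equation}
The function $J_w$ is smooth near $\X$, with
\[
\nabla J_w(x)=B\,\frac{B^Tx-z_1}{\|B^Tx-z_1\|}+Qx-w .
\]
Put $y(w)=x(w)-\nabla J_w(x(w))$. This map is continuous and satisfies $Qy(w)=w$. The first-order optimality condition says that $\Pi y(w)=x(w)$. By \eqref{near},
\[
\dist(y(w),\X)=\|\nabla J_w(x(w))\|\in[1,\sqrt{1+t}\,]\subset[1,1+t/2].
\]
By Lemma \ref{grid}, some $y(w)$ is within $t/2$ of a point $y'\in\omega+\Lambda$. Then $y'\in\Sigma$, so $\Pi y'\in V_t$, and $\|\Pi y'-x(w)\|\le t/2$. Using \eqref{near} again, $\|B^T\Pi y'-z_0\|\le t/2+3t/2+t=3t$.
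\wbox

\bigskip
{\sc Proof of Lemma \ref{design}.}
We first build a set whose projections fill a small ball. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^D$ points. Its convex hull contains $\frac12\Ball^D$. For $0<b\le1$, let $W_b$ consist of the sums $\sum_{i=1}^d\mu_iu_i$, where $u_i\in\mathcal N$ and the $\mu_i$ are nonnegative integer multiples of $b/d$ with sum at most $1$. Then $W_b\subset\Ball^D$ and $|W_b|\le5^{Dd}(2d/b)^d$.

Any $v\in\frac12\Ball^d$ lies on a segment from the origin to a proper face of the convex hull of $B^T\mathcal N$. By Carath\'eodory's theorem in that face, $v$ is a combination of $d$ points of $B^T\mathcal N$ with nonnegative weights of sum at most $1$. Rounding the weights down gives
\begin{equation}\label{patch}
\dist(v,B^TW_b)\le b\qquad\text{for all $B$ and all }v\in\tfrac12\Ball^d .
\end{equation}

Now let $0<h\le1$ and $\lambda_i=(1-\tau/4)^i$ for $i\ge0$. Define
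\[
S=\bigcup_{i:\ \lambda_i\ge h}\big\{(1-\lambda_i)V_{\tau\lambda_i/12}+\tau\lambda_iW_{h/\lambda_i}\big\}.
\]
By convexity, $S\subset\X$. Any $z\in B^T\X$ equals $(1-\lambda)z_0$ for a boundary point $z_0$ and some $\lambda\in[0,1]$. After moving $z$ by at most $h$, we may assume that $\lambda\ge h$. Choose $i$ with $\lambda_{i+1}<\lambda\le\lambda_i$. Lemma \ref{boundary} gives $p\in V_{\tau\lambda_i/12}$ with $\|B^Tp-z_0\|\le\tau\lambda_i/4$. Then
\[
\|z-(1-\lambda_i)B^Tp\|\le(\lambda_i-\lambda)+\tau\lambda_i/4\le\tau\lambda_i/2 .
\]
By \eqref{patch}, $z$ is within $\tau h\le h$ of $B^TS$. Hence $\rho(S)\le2h$. Moreover,
\[
|S|\le C^Dh^{-d}\sum_{i:\ \lambda_i\ge h}\lambda_i^{-(D-d-2)/2}.
\]
The sum is at most $Ch^{-(D-d-2)/2}$ if $D\ge d+3$, at most $C\log(e/h)$ if $D=d+2$, and at most $C$ if $D=d+1$. Since $\ds\ge D/4$, we get $|S|\le(C/h)^{\ds}$, with an extra factor $\log(e/h)$ if $D=d+2$. So $|S|\le N$ when $h$ is a large constant multiple of the rate in the lemma. If that $h$ exceeds $1$, take $S=\{0\}$ instead.
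\wbox

\begin{thebibliography}{99}

\bibitem[Blais(2009)]{Blais09}
Blais, E. (2009). Testing juntas nearly optimally. \emph{Proc. 41st ACM Symposium on Theory of Computing}.

\bibitem[Bronshtein and Ivanov(1975)]{BI75}
Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16.

\bibitem[Bull(2011)]{Bull11}
Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.} 12.

\bibitem[Cartis et al.(2024)]{CLMO24}
Cartis, C., Liang, X., Massart, E. and Otemissov, A. (2024). Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.

\bibitem[Cohen et al.(2012)]{C12}
Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G. and Picard, D. (2012). Capturing ridge functions in high dimensions from point queries. \emph{Constr. Approx.} 35.

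\bibitem[Dey et al.(2026)]{D26}
Dey, D., Danait, V., Bhore, S. and Ghosh, A. (2026). Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.

\bibitem[Djolonga et al.(2013)]{DKC13}
Djolonga, J., Krause, A. and Cevher, V. (2013). High-dimensional Gaussian process bandits. \emph{Advances in Neural Information Processing Systems} 26.

\bibitem[Doerr and Mayer(2021)]{DM21}
Doerr, B. and Mayer, S. (2021). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. \emph{J. Complexity} 63.

\bibitem[Dudley(1974)]{Dudley74}
Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10.

\bibitem[Fornasier et al.(2012)]{FSV12}
Fornasier, M., Schnass, K. and Vyb\'iral, J. (2012). Learning functions of few arbitrary linear parameters in high dimensions. \emph{Found. Comput. Math.} 12.

\bibitem[Hu et al.(2024)]{HLC24}
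Hu, S., Li, J. and Cai, Z. (2024). An adaptive dimension reduction estimation method for high-dimensional Bayesian optimization. arXiv:2403.05425.

\bibitem[Janson(1997)]{Janson97}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Mayer et al.(2015)]{MUV15}
Mayer, S., Ullrich, T. and Vyb\'iral, J. (2015). Entropy and sampling numbers of classes of ridge functions. \emph{Constr. Approx.} 42.

\bibitem[Sunkara and Tripathy(2026)]{ST26}
Sunkara, R. and Tripathy, A. (2026). Adaptive partitioning schemes for optimistic optimization. arXiv:2610.04039.

\bibitem[Tyagi and Cevher(2014)]{TC14}
Tyagi, H. and Cevher, V. (2014). Learning non-parametric basis independent models from point queries via low-rank methods. \emph{Appl. Comput. Harmon. Anal.} 37.

\bibitem[Vazquez and Petit(2026)]{VP26}
Vazquez, E. and Petit, S. (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Mat\'ern and squared-exponential RKHSs. arXiv:2607.29245.

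\bibitem[Wang et al.(2016)]{W16}
Wang, Z., Hutter, F., Zoghi, M., Matheson, D. and de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artif. Intell. Res.} 55.

\bibitem[Wendland(2005)]{Wend05}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Xia et al.(2002)]{X02}
Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. B} 64.

\bibitem[Yuan et al.(2023)]{Y23}
Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

\end{thebibliography}

\end{document}
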